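# Predictable corrections in Cramér large deviations for martingales: the barrier at $n^{1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. sums, Cramér's series extends the normal approximation of tails from $x=o(n^{1/6})$ to $x=o(n^{1/2})$. We determine how much of this gain survives for martingales satisfying the conditional Cramér condition and $|\langle X\rangle_n-1|\le\delta^2$ with $\delta$ small. The level $x$ may be replaced by any function of the conditional laws of the differences. For large $n$ and $\log^2n\le x\le\alpha_0\sqrt n$, the least possible worst-case logarithmic relative error has exact order $\gamma+\gamma^2$, where $\gamma=x^2/\sqrt n+x\delta$. Thus, when $\delta=0$, such a correction enlarges the range to $o(n^{1/4})$, and none goes further.

**Résumé.** Sous la condition de Cramér conditionnelle et pour $\langle X\rangle_n=1$, une correction du seuil calculée à partir des lois conditionnelles étend l'approximation normale des queues d'une martingale à la zone $x=o(n^{1/4})$. Aucune correction de ce type ne fait mieux.

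## 1. Introduction

Let $X_n$ be the standardized sum of $n$ i.i.d. variables with a finite exponential moment, and let $\bar\Phi=1-\Phi$ be the standard normal tail. Cramér's theorem [3] makes two assertions. The first is
$$
\mathbb P(X_n>x)=\bar\Phi(x)(1+o(1)),\qquad 0\le x=o(n^{1/6}).\tag{1}
$$
The second says that beyond this range the error can be computed from the law of the summands. Let $q_n(x)>0$ be the point where the Legendre transform of $\log\mathbb Ee^{\lambda X_n}$ equals $x^2/2$. The formula containing Cramér's series (see [16, Chapter VIII]) can then be written as
$$
\mathbb P(X_n>q_n(x))=\bar\Phi(x)\Big(1+O\Big(\frac{1+x}{\sqrt n}\Big)\Big),\qquad 0<x=o(n^{1/2}).\tag{2}
$$

Now let $(\xi_i,\mathcal F_i)_{1\le i\le n}$ be martingale differences, with $\mathcal F_0$ trivial. Write $\mathbb E_{i-1}=\mathbb E(\cdot\,|\mathcal F_{i-1})$ and
$$
X_k=\sum_{i\le k}\xi_i,\qquad \langle X\rangle_k=\sum_{i\le k}\mathbb E_{i-1}\xi_i^2,\qquad K_k=\sum_{i\le k}\mathbb E_{i-1}\xi_i^3,\qquad \Psi_k(\lambda)=\sum_{i\le k}\log\mathbb E_{i-1}e^{\lambda\xi_i}.
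$$

Assertion (1) has been carried over to martingales with $\langle X\rangle_n$ close to 1. Račkauskas [17] and Grama and Haeusler [12] treated bounded differences. Fan, Grama and Liu treated the conditional Bernstein condition [6], the conditional Cramér condition [7] (used earlier by Liu and Watbled [14]), and a one-sided Sakhanenko condition [8]. See also Fan and Shao [9] for normalized martingales, and Fang, Koike and Su [10] for vector-valued ones. When $|\langle X\rangle_n-1|\le\delta^2$, the bound stated in [7] is
$$
\Big|\log\frac{\mathbb P(X_n>x)}{\bar\Phi(x)}\Big|\le C\Big(\frac{x^3}{\sqrt n}+x^2\delta^2+(1+x)\Big(\frac{\log n}{\sqrt n}+\delta\Big)\Big).\tag{3}
$$

Skewed i.i.d. variables show that the term $x^3/\sqrt n$ can only be reduced by a correction such as (2). Cumulant corrections are known for other kinds of dependence [11, 13], and Mykland [15] obtained Edgeworth expansions for smooth functions of martingales. We know of no version of (2) for general martingales.

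In this note we find how far (3) can be improved when the correction is computed from the conditional laws of the $\xi_i$. For $\delta=0$ and $\log^2n\le x\le\alpha_0\sqrt n$, the remainder $x^3/\sqrt n$ can be lowered to $x^2/\sqrt n+x^4/n$ and no further. The first term of Cramér's series achieves this order. The obstruction is a martingale that departs from independence by a single choice of sign.

Below, $c$, $C$ and the constants in $O(\cdot)$ depend only on $c_0,c_1$ in condition (A1). So do the large constants $n_0,x_0$ and the small constant $\alpha_0>0$, which is chosen last. We put $\epsilon=n^{-1/2}$. The letter $G$ denotes a standard normal variable independent of everything else, and $\varphi$ is its density.

## 2. Main results

We work under the conditions of [7]:

**(A1)** $\mathbb E_{i-1}\exp\{c_0\sqrt n\,|\xi_i|\}\le c_1$ for $1\le i\le n$;

**(A2)** $|\langle X\rangle_n-1|\le\delta^2$ a.s., where $\delta\ge0$.

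Let $\nu_i$ be the conditional law of $\xi_i$ given $\mathcal F_{i-1}$. A *rule* is a measurable real function $\tau=\tau(\nu_1,\dots,\nu_n)$, which may also depend on $n,x,\delta$. A rule sees the conditional laws along the realized path only, as in Dawid's prequential principle [4]. Some such restriction is needed, since a threshold depending on the whole law of $X_n$ could simply be its quantile.

Examples of rules are $x\sqrt{\langle X\rangle_n}$, the quantiles of $\nu_1*\dots*\nu_n$, and the analogue of the threshold in (2),
$$
q_n(x)=\min_{0<\lambda\le2x}\frac{x^2/2+\Psi_n(\lambda)}{\lambda}.
$$
Put
$$
\mathcal E(X,\tau)=\Big|\log\frac{\mathbb P(X_n>\tau)}{\bar\Phi(x)}\Big|,\qquad \gamma=\frac{x^2}{\sqrt n}+x\delta,\qquad r(x)=\gamma+\gamma^2+(1+x)\frac{\log^2n}{\sqrt n}+\delta .
$$

**Theorem 2.1.** *Assume (A1) and (A2). Let $n\ge n_0$, $\delta\le\alpha_0$ and $0<x\le\alpha_0\sqrt n$. Then both rules $\tau=x+x^2K_n/6$ and $\tau=q_n(x)$ satisfy*
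$$
\mathcal E(X,\tau)\le C\,r(x).
$$
*In particular, for $0<x=o(\min\{n^{1/4},\delta^{-1}\})$ as $\min\{n,\delta^{-1}\}\to\infty$,*
$$
\mathbb P\big(X_n>x+x^2K_n/6\big)=\bar\Phi(x)(1+o(1)).
$$

The proof does not use (3). It gives $\log^2n$ where (3) has $\log n$, but this term is $O(\gamma)$ once $x\ge\log^2n$.

Our main result is the matching lower bound for all rules. The assumption on $c_1$ only ensures that the examples satisfy (A1).

**Theorem 2.2.** *Let $c_1\ge2e^{2c_0^2}$, $\delta\le\alpha_0$ and $x_0\le x\le\alpha_0\sqrt n$. For every rule $\tau$ there is a martingale satisfying (A1) and (A2) such that*
$$
\mathcal E(X,\tau)\ge c\,(\gamma+\gamma^2).
$$
*When $\delta=0$, it can be chosen with $|\xi_i|\le2/\sqrt n$ and $\mathbb E_{i-1}\xi_i^2=1/n$.*

Consequently, for such $c_1$ and $\delta$, for $n\ge n_0$ and for $\log^2n\le x\le\alpha_0\sqrt n$,
$$
\inf_\tau\ \sup_X\ \mathcal E(X,\tau)\ \asymp\ \frac{x^2}{\sqrt n}+\frac{x^4}{n}+x\delta+x^2\delta^2,
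$$
where $X$ ranges over the martingales satisfying (A1) and (A2). So no rule has uniformly vanishing error at $x\asymp n^{1/4}$, and no rule improves the terms $x\delta+x^2\delta^2$ of (3).

Beyond $n^{1/4}$ the error is very asymmetric. With constant conditional variances, the full series can underestimate the tail only by a polynomial factor, whose order we determine.

**Theorem 2.3.** *Let $n\ge n_0$ and $1\le x\le\alpha_0\sqrt n$. If (A1) holds and $\mathbb E_{i-1}\xi_i^2=1/n$ for all $i$, then*
$$
\mathbb P(X_n>q_n(x))\le C\Big(1+\frac{x^4}{n}\Big)\bar\Phi(x).
$$
*Conversely, there is a martingale with $|\xi_i|\le2/\sqrt n$ and $\mathbb E_{i-1}\xi_i^2=1/n$ for which this probability is at least $c(1+x^4/n)\bar\Phi(x)$.*

## 3. Proof of Theorem 2.1

Write $\sigma_i^2=\mathbb E_{i-1}\xi_i^2$, $\kappa_i=\mathbb E_{i-1}\xi_i^3$ and $\psi_i=\Psi_i-\Psi_{i-1}$. Since $\mathbb E_{i-1}e^{u\xi_i}\ge1$, condition (A1) gives, for $|u|\le c_0\sqrt n/2$,
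$$
|\psi_i^{(k)}(u)|\le C\epsilon^k\quad(k=2,3,4),\qquad \kappa_i^2\le\sigma_i^2\,\mathbb E_{i-1}\xi_i^4\le C\epsilon^4\sigma_i^2.\tag{4}
$$

We use the conjugate measure of [12], but with a predictable parameter, as is done in importance sampling [5]. The parameter is chosen so that the entropy of each step is nearly proportional to its variance. Fix $0\le\lambda\le3\alpha_0\sqrt n$, put $\mu=\lambda^2\epsilon$, and set
$$
a_i=-\frac{\lambda^2\kappa_i}{3\sigma_i^2}\ \text{ if }\lambda|\kappa_i|<\sigma_i^2,\qquad a_i=0\ \text{ otherwise},\qquad \lambda_i=\lambda+a_i .
$$
Define
$$
d\mathbb Q=\exp\Big\{\sum_{i\le n}\big(\lambda_i\xi_i-\psi_i(\lambda_i)\big)\Big\}d\mathbb P,\qquad \eta_i=\xi_i-\psi_i'(\lambda_i),\qquad Y_k=\sum_{i\le k}\eta_i,\qquad N_k=\sum_{i\le k}a_i\eta_i .
$$
Under $\mathbb Q$, the $\eta_i$ are martingale differences with conditional variances $v_i=\psi_i''(\lambda_i)$. Conditions (A1) and (A2), with $n\ge n_0$ and $\delta\le\alpha_0$, are assumed throughout this section.

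**Lemma 3.1.** *We have*
$$
X_n=Y_n+\lambda+\lambda^2K_n/6+O(\lambda^3/n+\lambda\delta^2),\tag{5}
$$
$$
d\mathbb P/d\mathbb Q=\exp\{-\lambda^2/2-\lambda Y_n-N_n+O(\mu^2+\lambda^2\delta^2)\}.\tag{6}
$$
*Moreover, for every stopping time $T\le n$,*
$$
\mathbb E_{\mathbb Q}Y_n^2\le C,\qquad \mathbb E_{\mathbb Q}N_n^2\le C\mu^2,\qquad \mathbb E_{\mathbb Q}e^{-4N_T}\le e^{C\mu^2}.\tag{7}
$$

*Proof.* If $\lambda|\kappa_i|\ge\sigma_i^2$, then (4) gives $|\kappa_i|\le C\lambda\epsilon^4$. Hence in all cases
$$
|a_i|\le\lambda/3,\qquad a_i^2\sigma_i^2\le C\lambda^4\epsilon^4,\qquad |a_i\kappa_i|\le C\lambda^2\epsilon^4,\qquad |a_i\sigma_i^2+\lambda^2\kappa_i/3|\le C\lambda^3\epsilon^4.
$$
With Taylor's formula, these bounds give
$$
\psi_i'(\lambda_i)=\lambda_i\sigma_i^2+\tfrac12\lambda_i^2\kappa_i+O(\lambda^3\epsilon^4)=\lambda\sigma_i^2+\tfrac16\lambda^2\kappa_i+O(\lambda^3\epsilon^4),
$$
$$
\lambda_i\psi_i'(\lambda_i)-\psi_i(\lambda_i)=\tfrac12\lambda_i^2\sigma_i^2+\tfrac13\lambda_i^3\kappa_i+O(\lambda^4\epsilon^4)=\tfrac12\lambda^2\sigma_i^2+O(\lambda^4\epsilon^4).
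$$
Summing over $i$ yields (5) and (6).

For $|u|\le2\lambda$ we have $\psi_i''(u)=\sigma_i^2+u\kappa_i+O(\lambda^2\epsilon^4)$, so $a_i^2\psi_i''(u)\le C\mu^2/n$. Thus $a_i^2v_i\le C\mu^2/n$ and
$$
\log\mathbb E_{\mathbb Q}(e^{-4a_i\eta_i}|\mathcal F_{i-1})=\psi_i(\lambda_i-4a_i)-\psi_i(\lambda_i)+4a_i\psi_i'(\lambda_i)\le C\mu^2/n .
$$
Together with $v_i\le C/n$, this proves (7). ∎

In the next three lemmas we also assume $\lambda\le n^{1/3}$. Put
$$
\beta=\epsilon\log^2n+\delta,\qquad \rho=\beta+\lambda\epsilon,\qquad t_k=1+2\beta^2-\langle X\rangle_k,\qquad \ell(t)=\log(8/t),
$$
$$
g_{i,p}=\mathbb E_{i-1}\big(|\xi_i|^pe^{\Lambda|\xi_i|}\big),\qquad \Lambda=\sqrt n/\log n .
$$
The sequence $(t_k)$ is predictable and nonincreasing, with $t_0\le2$ and $\beta^2\le t_n\le3\beta^2$. For $n\ge n_0$ we have $2\lambda+2/\beta\le\Lambda\le c_0\sqrt n/4$ and $\sigma_i^2\le\beta^2$. The last inequality gives $\sum_{j\ge i}\sigma_j^2=t_i+\sigma_i^2-t_n\le t_i$, so that $\sum_{i:\,t_i\le t}\sigma_i^2\le t$.

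**Lemma 3.2.** *For $\beta^2\le t\le2$ and $p=3,4$,*
$$
\sum_{i:\,t_i\le t}g_{i,p}\le Ct\,(\epsilon\,\ell(t))^{p-2}.\tag{8}
$$
*Furthermore,*
$$
|v_i-\sigma_i^2|\le C\lambda g_{i,3},\qquad \mathbb E_{\mathbb Q}(|\eta_i|^3e^{|\eta_i|/\beta}|\mathcal F_{i-1})\le8g_{i,3},\qquad a_i^2v_i\le C\lambda^4g_{i,4}.\tag{9}
$$

*Proof.* Split $g_{i,p}$ at $|\xi_i|=2\epsilon\ell(t)/c_0$. Below this level $\Lambda|\xi_i|\le C$, so the contribution is at most $C(\epsilon\ell(t))^{p-2}\sigma_i^2$. Above it,
$$
|\xi_i|^pe^{\Lambda|\xi_i|}\le C\epsilon^pe^{c_0\sqrt n|\xi_i|/2}\le C\epsilon^p\,t\,e^{c_0\sqrt n|\xi_i|}.
$$
Summing over at most $n$ indices gives (8).

The first bound in (9) holds because $|\psi_i'''|\le8g_{i,3}$ on $[0,\lambda_i]$. For the second, note that $h(z)=|z|^3e^{|z|/\beta}$ is even and convex. Therefore
$$
\mathbb E_{\mathbb Q}(h(\eta_i)|\mathcal F_{i-1})\le\mathbb E_{\mathbb Q}(h(2\xi_i)|\mathcal F_{i-1})\le8g_{i,3}.
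$$
Finally, if $a_i\ne0$, then
$$
v_i\le\mathbb E_{i-1}(\xi_i^2e^{\lambda_i\xi_i})\le\sigma_i^2+\lambda_i\kappa_i+\lambda_i^2g_{i,4}\le3\sigma_i^2+2\lambda^2g_{i,4},
$$
and $a_i^2\sigma_i^2\le\lambda^4g_{i,4}$ by (4). ∎

The next lemma is a conditional Berry–Esseen bound. Its proof adapts the arguments of Bolthausen [2] and of Grama and Haeusler [12]. We use the smoothing inequality [2, Lemma 1]: if $d(\cdot)$ is the Kolmogorov distance to the standard normal law, then any two random variables $S,R$ satisfy
$$
d(S)\le2\,d(S+R)+\frac5{\sqrt{2\pi}}\,\|\mathbb E(R^2|S)\|_\infty^{1/2}.\tag{10}
$$

**Lemma 3.3.** *For $0\le k\le n$, almost surely,*
$$
\Delta:=\sup_y\big|\mathbb Q(Y_n-Y_k\le y\,|\,\mathcal F_k)-\Phi(y/\sqrt{t_k})\big|\le C\rho/\sqrt{t_k}.
$$
*In particular, $\sup_y|\mathbb Q(Y_n\le y)-\Phi(y)|\le C\rho$.*

*Proof.* Write $\mathbb E'=\mathbb E_{\mathbb Q}(\cdot\,|\mathcal F_k)$ and $S_i=Y_i-Y_k$. Fix $y$ and let $F(t,z)=\Phi((y-z)/\sqrt t)$. Then
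$$
|\partial_z^jF(t,z)|\le Ct^{-j/2}e^{-|z-y|/\sqrt t}\qquad(j=2,3).
$$
Also, $F(t_{i-1},z)$ is the average of $F(t_i,z+\sigma_iG)$ over $G$. Expand $F(t_i,\cdot)$ to second order at $S_{i-1}$. By (9), $\sigma_i\le\beta\le\sqrt{t_i}$ and $\sigma_i^3\le g_{i,3}$, we get for $i>k$
$$
\big|\mathbb E_{\mathbb Q}(F(t_i,S_i)|\mathcal F_{i-1})-F(t_{i-1},S_{i-1})\big|\le C\big(\lambda t_i^{-1}+t_i^{-3/2}\big)\,g_{i,3}\,e^{-|S_{i-1}-y|/\sqrt{t_i}}.
$$

Group the indices into the sets $J_t=\{i>k:\ t/2<t_i\le t\}$, where $t=2^{-j}t_k\ge\beta^2$ and $j\ge0$. By Lemma 3.2,
$$
\sum_{i:\,t_i\le t}v_i\le t+C\lambda\epsilon t\log n\le2t .
$$
So on the $\mathcal F_{i-1}$-measurable event $\{i\in J_t\}$, Jensen's inequality gives
$$
e^{-|S_{i-1}-y|/\sqrt{t_i}}\le e^{\sqrt2}\,\mathbb E_{\mathbb Q}\big(e^{-|S_n-y|/\sqrt t}\,\big|\,\mathcal F_{i-1}\big).
$$
Since $g_{i,3}$ is predictable, (8) now yields
$$
\mathbb E'\sum_{i\in J_t}g_{i,3}e^{-|S_{i-1}-y|/\sqrt{t_i}}\le C\epsilon t\ell(t)\,\mathbb E'e^{-|S_n-y|/\sqrt t}\le C\epsilon t\ell(t)\big(\sqrt{t/t_k}+\Delta\big).
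$$
Summing over $t$, we obtain
$$
\begin{aligned}
|\mathbb E'F(t_n,S_n)-\Phi(y/\sqrt{t_k})|&\le C\epsilon\sum_t\ell(t)(\lambda+t^{-1/2})\big(\sqrt{t/t_k}+\Delta\big)\\
&\le\frac{C\rho}{\sqrt{t_k}}+C\Big(\lambda\epsilon\log^2n+\frac{\epsilon\log n}{\beta}\Big)\Delta .
\end{aligned}
$$
The coefficient of $\Delta$ is at most $1/4$ for $n\ge n_0$. To conclude, apply (10) conditionally on $\mathcal F_k$, with $S=S_n/\sqrt{t_k}$ and $R=G\sqrt{t_n/t_k}$. ∎

The following lemma is the key to the range $n^{1/4}$. It shows that $N_n$ remains of order $\mu$ when $Y_n$ is confined to a short interval near the origin. For $f\ge0$ with total variation $\mathrm{TV}(f)$, put $\|f\|=\int f+\rho\,\mathrm{TV}(f)$.

**Lemma 3.4.** *We have $\mathbb E_{\mathbb Q}f(Y_n)\le C\|f\|$, and*
$$
\mathbb E_{\mathbb Q}\big(f(Y_n)|N_n|\big)\le C\mu\|f\|,\qquad \mathbb E_{\mathbb Q}\big(f(Y_n)|e^{-N_n}-1|\big)\le C\mu e^{C\mu^2}\|f\|.
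$$

*Proof.* We may assume $\|f\|=1$. By Lemma 3.3, the martingale $D_k=\mathbb E_{\mathbb Q}(f(Y_n)|\mathcal F_k)$ satisfies $D_k\le C/\sqrt{t_k}$. The case $k=0$ is the first claim.

Put $T_{-1}=0$ and $T_j=\max\{k\le n:\ t_k\ge2^{-j}\}$ for $j\ge0$. These are stopping times because $(t_k)$ is predictable, and $T_j=n$ once $2^{-j}\le\beta^2$. We have $D_{T_j}\le C2^{j/2}$ and $\mathbb E_{\mathbb Q}D_{T_j}\le C$. Also $t_i\le2^{1-j}$ for $i>T_{j-1}$. Hence, using (8) and (9) for the second bound,
$$
\|D_{T_j}\|_{L^4(\mathbb Q)}\le C2^{3j/8},\qquad \|N_{T_j}-N_{T_{j-1}}\|_{L^2(\mathbb Q)}\le C\mu(j+1)2^{-j/2}.
$$
It follows that
$$
\mathbb E_{\mathbb Q}\big(f(Y_n)|N_n|\big)\le\sum_{j\ge0}\mathbb E_{\mathbb Q}\big(D_{T_j}|N_{T_j}-N_{T_{j-1}}|\big)\le C\mu\sum_{j\ge0}(j+1)2^{-j/8}.
$$
For the last claim, telescope $e^{-N_n}-1$ along the same stopping times. Then use $|e^{-a}-e^{-b}|\le|a-b|(e^{-a}+e^{-b})$, Hölder's inequality with exponents $4,2,4$, and (7). ∎

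Put $M(\lambda)=\int_0^\infty e^{-\lambda y}\varphi(y)\,dy=e^{\lambda^2/2}\bar\Phi(\lambda)$, so that $M(\lambda)\asymp1/\lambda$ for $\lambda\ge1$.

**Lemma 3.5.** *For $1\le\lambda\le3\alpha_0\sqrt n$,*
$$
\mathbb P(Y_n>0)\le\bar\Phi(\lambda)e^{Cr(\lambda)},\qquad \mathbb P(Y_n>-C\lambda^3/n)\ge\bar\Phi(\lambda)e^{-Cr(\lambda)}.
$$

*Proof.* Suppose first that $\lambda>n^{1/3}$, so that $\lambda\le\mu^2\le r(\lambda)$. The upper bound follows from (6) and (7). By (7) and Chebyshev's inequality, $\mathbb Q(|Y_n|<C,\ |N_n|\le C\mu)\ge1/2$. Integrating (6) over this event gives the lower bound.

Now let $\lambda\le n^{1/3}$, and note that $\mu\le\lambda\rho\le r(\lambda)$. By (6), it is enough to show that
$$
I:=\mathbb E_{\mathbb Q}\big(e^{-\lambda Y_n-N_n};\,Y_n>0\big)=M(\lambda)\exp\{O(\lambda\rho+\mu^2)\}.
$$
Lemmas 3.3 and 3.4, with $f(y)=e^{-\lambda y}\mathbf 1_{\{y>0\}}$, give
$$
|I/M(\lambda)-1|\le C\lambda\rho+C\mu e^{C\mu^2}(1+\lambda\rho)\le C\lambda\rho\,e^{C\mu^2}.
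$$
This proves the upper bound. It also proves the lower bound when $\lambda\rho\le c$, for a small $c$.

If $\lambda\rho>c$, use Lemma 3.3 to choose a constant $A$ with $\mathbb Q(0<Y_n\le A\rho)\ge\rho$. This is possible because $\rho$ is small. By Lemma 3.4 with $f=\mathbf 1_{(0,A\rho]}$, the conditional $\mathbb Q$-mean of $|N_n|$ on this event is at most $C\mu$. Jensen's inequality then gives $I\ge\rho e^{-A\lambda\rho-C\mu}\ge M(\lambda)e^{-C\lambda\rho}$. ∎

*Proof of Theorem 2.1.* For $0<\lambda\le2x$,
$$
\frac{x^2/2+\Psi_n(\lambda)}{\lambda}=x+\frac{(\lambda-x)^2}{2\lambda}+\frac{\lambda^2K_n}{6}+O\Big(\frac{x^3}n+x\delta^2\Big).
$$
Moreover $(\lambda-x)^2/(2\lambda)+(\lambda^2-x^2)K_n/6\ge-x^3K_n^2/4$ and $|K_n|\le C\epsilon$. So both rules satisfy
$$
\tau=x+x^2K_n/6+O(x^3/n+x\delta^2).
$$
For $x\le2$ we have $|\tau-x|\le C\beta$, and Lemma 3.3 with $\lambda=0$ gives the result.

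For $x>2$, put $h=L(x^3/n+x\delta^2)$ with a large constant $L$. For small $\alpha_0$ we have $h\le x/2$, and $\lambda\mapsto\lambda+\lambda^2K_n/6$ has derivative at least $1/2$ on $[0,2x]$. Writing $Y_n(\lambda)$ to show the parameter, we obtain from (5)
$$
\{Y_n(x+h)>-C(x+h)^3/n\}\subset\{X_n>\tau\}\subset\{Y_n(x-h)>0\}.
$$
Now apply Lemma 3.5, together with $r(x\pm h)\le Cr(x)$ and $|\log(\bar\Phi(x\pm h)/\bar\Phi(x))|\le Cxh\le Cr(x)$. ∎

## 4. Proof of Theorem 2.2

From now on $\mu=x^2\epsilon$. Given a rule, it suffices to find one martingale with error at least $c(\mu+\mu^2)$ and another with error at least $c(x\delta+x^2\delta^2)$.

Let $\zeta_i$ be i.i.d., equal to $2$ with probability $1/5$ and to $-1/2$ with probability $4/5$. Their first three moments are $0$, $1$ and $3/2$. With $m=\lfloor n/2\rfloor$, put
$$
U=\epsilon\sum_{i\le m}\zeta_i,\qquad V=\epsilon\sum_{m<i\le n}\zeta_i,\qquad X_n^\pm=U\pm V.
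$$
Let $\Psi_\pm$ and $K_\pm$ be the cumulant generating function and the third cumulant of $X_n^\pm$. Then $K_\pm=O(\epsilon)$ and $K_+-K_-\ge3\epsilon/2$. Let $u(\lambda)=\mathbb E(Ue^{\lambda U})/\mathbb Ee^{\lambda U}$, so that $u'=1/2+O(x\epsilon)$ on $[0,2x]$.

**Lemma 4.1.** *For $x/2\le\lambda\le2x$ and any interval $I\subset\mathbb R$,*
$$
\mathbb P\big(X_n^\pm>\Psi_\pm'(\lambda),\ U-u(\lambda)\in I\big)=e^{\Psi_\pm(\lambda)-\lambda\Psi_\pm'(\lambda)}J,
$$
*where*
$$
J=\int_0^\infty e^{-\lambda y}\varphi(y)\,\mathbb P\Big(\frac{y+G}2\in I\Big)dy+O(\epsilon).\tag{11}
$$
*If $I$ does not meet $(-d,d)$, then also $J\le Cx^{-1}e^{-cd^2}$.*

*Proof.* Tilt $\mathbb P$ by $e^{\lambda X_n^\pm}$, and let $U',V'$ be $U,\pm V$ centered under the tilted law. They are independent sums of i.i.d. terms bounded by $C\epsilon$, and each has variance $1/2+O(x\epsilon)$. The factor $J$ is the tilted expectation of
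$$
e^{-\lambda(U'+V')}\mathbf 1_{\{U'+V'>0,\ U'\in I\}}.
$$
This function has total variation at most 2 in each variable. By the Berry–Esseen theorem, replacing $U'$ and $V'$ in turn by normal variables with the same variances changes $J$ by $O(\epsilon)$.

Next replace both variances by $1/2$. This changes the density of $U'+V'$ on the event $\{U'\in I\}$ by $O(x\epsilon)$ uniformly, hence changes $J$ by $O(x\epsilon/\lambda)=O(\epsilon)$. The result is (11).

For the last bound, return to the original $U',V'$. Given $U'$, the expectation is at most $C(1/\lambda+\epsilon)\mathbf 1_{\{U'\in I\}}$, again by the Berry–Esseen theorem. Now apply Hoeffding's inequality to $U'$. ∎

*Proof of Theorem 2.2.* The martingales $X^\pm$ have independent differences, so the rule assigns to them two numbers $\tau_\pm$. For a level $b$ to be chosen, define a third martingale $X$ by reversing the signs of the last $n-m$ differences of $X^+$ when $U\le b$. Its conditional laws are those of $X^+$ on $\{U>b\}$ and those of $X^-$ on $\{U\le b\}$. Therefore
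$$
\mathbb P(X_n>\tau)=\mathbb P(U>b,\ X_n^+>\tau_+)+\mathbb P(U\le b,\ X_n^->\tau_-).\tag{12}
$$
All three martingales satisfy (A2), and they satisfy (A1) because $e^{2c_0}\le2e^{2c_0^2}$. We may assume $\mathcal E(X^\pm,\tau)\le\mu+\mu^2$, since otherwise one of $X^\pm$ is the first example required.

**Step 1: accuracy on $X^\pm$ separates the two saddle points.** Lemma 4.1 with $I=\mathbb R$ gives
$$
\log\mathbb P(X_n^\pm>\Psi_\pm'(\lambda))=\log\bar\Phi(\lambda)-\lambda^3K_\pm/3+O(\mu^2+x\epsilon).
$$
This exceeds $\log\bar\Phi(x)+cx^2$ at $\lambda=x/2$, and is below $\log\bar\Phi(x)-cx^2$ at $\lambda=2x$. Since $\mu+\mu^2\le2\alpha_0x^2$, monotonicity shows that $\tau_\pm=\Psi_\pm'(\lambda_\pm)$ for some $\lambda_\pm\in(x/2,2x)$. With $\omega=1/x_0+\alpha_0$, we get
$$
\log\bar\Phi(\lambda_\pm)-\log\bar\Phi(x)=\lambda_\pm^3K_\pm/3+O(\omega x\mu).
$$
Now $(\log\bar\Phi)'(\lambda)=-\lambda(1+O(\lambda^{-2}))$. It follows first that $|\lambda_\pm-x|\le C\mu$, and then that
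$$
\lambda_\pm=x-x^2K_\pm/3+O(\omega\mu).
$$
For small $\omega$ this gives $\lambda_--\lambda_+\ge\mu/3$. Choose $b$ and $d$ so that $u(\lambda_\pm)=b\mp d$. Then $d\ge\mu/18$.

**Step 2: the third martingale.** Put
$$
\pi=\mathbb P(U>b\,|\,X_n^+>\tau_+)+\mathbb P(U\le b\,|\,X_n^->\tau_-).
$$
We claim that
$$
\pi\le e^{-c(\mu+\mu^2)}.\tag{13}
$$
Apply Lemma 4.1 to $X^+$ at $\lambda_+$ with $I=(d,\infty)$, and to $X^-$ at $\lambda_-$ with $I=(-\infty,-d]$. For the denominators take $I=\mathbb R$, where $J\ge c/x$. The last bound of the lemma gives $\pi\le Ce^{-c\mu^2}$. This proves (13) when $\mu$ exceeds some absolute constant $\mu_1$.

Let $\mu\le\mu_1$. In (11) we may replace $\lambda_\pm$ by $x$, because $|1/\lambda_\pm-1/x|\le C\epsilon$. Let $W$ have density $e^{-xy}\varphi(y)/M(x)$ on $(0,\infty)$, so that $\mathbb P(W\le1)\ge1/2$. Then
$$
\pi=1-\mathbb P(|W+G|\le2d)+O(x\epsilon)\le1-c\min\{\mu,1\}+C\mu/x_0 .
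$$
For large $x_0$, this proves (13) in the remaining case.

Let $\mathcal E$ be the largest of the errors of $X^+$, $X^-$ and $X$. By (12), $e^{-\mathcal E}\le e^{\mathcal E}\pi$. Hence $\mathcal E\ge c(\mu+\mu^2)$.

**Step 3: the terms in $\delta$.** Let $\delta>0$. Take now $U\sim N(0,1-\delta^2)$ and $V\sim N(0,2\delta^2)$ independent, written as sums of $m$ and $n-m$ i.i.d. normal differences. Each difference has variance at most $4/n$, so (A1) holds.

Consider the martingale that stops at $U$ and the one that ends at $U+V$. The rule assigns to them numbers $z_0\sqrt{1-\delta^2}$ and $z_1\sqrt{1+\delta^2}$. Put $z=\min\{z_0,z_1\}$. If $z<x/2$, one of the two errors is at least $3x^2/8$, which suffices.

Otherwise, let $X$ be the martingale that adds $V$ exactly when $U>z_0\sqrt{1-\delta^2}$. Let $G_0,G_1$ be the standardized versions of $U$ and $U+V$. Their correlation is $\varrho=\sqrt{(1-\delta^2)/(1+\delta^2)}$, and $\sqrt{(1-\varrho)/(1+\varrho)}\ge\delta/2$. By symmetry and conditioning on $G_0$,
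$$
\mathbb P(X_n>\tau)\le\mathbb P(G_0>z,\ G_1>z)=2\,\mathbb P(G_1>G_0>z)\le2\bar\Phi(x\delta/4)\,\bar\Phi(z).
$$
Since $2\bar\Phi(s)\le e^{-c(s+s^2)}$ for $s\ge0$, the largest of the three errors is at least $c(x\delta+x^2\delta^2)$. ∎

## 5. Proof of Theorem 2.3

Here $\sigma_i^2=1/n$ and $\delta=0$. Put $Z_k(\lambda)=e^{\lambda X_k-\Psi_k(\lambda)}$ and $q_n=q_n(x)$.

On $[0,3x]$ we have $1/2\le\Psi_n''\le2$ and $\lambda\Psi_n'-\Psi_n=\lambda^2/2+O(\lambda^3\epsilon)$. The minimum defining $q_n$ is therefore attained at the solution $\lambda^*$ of $\lambda\Psi_n'-\Psi_n=x^2/2$, and $q_n=\Psi_n'(\lambda^*)$. Consequently, for $0\le\lambda\le3x$,
$$
|\lambda^*-x|\le C\mu,\qquad \frac{x^2}2-(\lambda-\lambda^*)^2\le\lambda q_n-\Psi_n(\lambda)\le\frac{x^2}2-\frac{(\lambda-\lambda^*)^2}4 .\tag{14}
$$

**Lemma 5.1.** *Assume (A1) and $\sigma_i^2=1/n$. For $n\ge n_0$, $1\le\lambda\le3\alpha_0\sqrt n$ and $z>0$,*
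$$
\mathbb P(Z_n(\lambda)>z)\le\frac{C(1+\lambda^2\epsilon)}{\lambda z}.
$$

*Proof.* Let $\lambda\le n^{1/4}$. By (5), $\log Z_n(\lambda)=\lambda Y_n+\lambda^2/2+O(1)$. By (6), the probability is then at most $Cz^{-1}\mathbb E_{\mathbb Q}(f(Y_n)e^{-N_n})$, where $f$ is a translate of $e^{-\lambda y}\mathbf 1_{\{y>0\}}$. Since $\|f\|=1/\lambda+2\rho\le C/\lambda$, Lemma 3.4 gives the bound.

Let $\lambda>n^{1/4}$ and $l=\lfloor n^2/\lambda^4\rfloor$. Then $n_0\le l<n$ if $\alpha_0$ is small. The last $l$ differences, multiplied by $\sqrt{n/l}$, satisfy the assumptions with $l$ in place of $n$. The corresponding parameter $\lambda'=\lambda\sqrt{l/n}$ lies in $[1,l^{1/4}]$. The first case, applied conditionally, gives
$$
\mathbb P(Z_n(\lambda)>z\,|\,\mathcal F_{n-l})\le CZ_{n-l}(\lambda)/(\lambda'z).
$$
Take expectations and use $1/\lambda'\le2\lambda\epsilon$. ∎

*Proof of the upper bound.* If $X_n>q_n$, then (14) gives $Z_n(\lambda)>e^{x^2/2-1}$ for $\lambda=\lceil\lambda^*\rceil$. This integer belongs to a deterministic set of at most $C(1+\mu)$ points of $[x/2,3x]$. By Lemma 5.1 and a union bound,
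$$
\mathbb P(X_n>q_n)\le C(1+\mu)^2x^{-1}e^{-x^2/2}\le C(1+\mu^2)\bar\Phi(x).\qquad∎
$$

*Proof of the lower bound.* For $\mu\le1$, apply Theorem 2.1 to $\xi_i=\epsilon\zeta_i$. Let $\mu>1$. We take $\xi_i=\epsilon s_i\zeta_i$ with predictable signs $s_i=\pm1$, which steer $X$ towards the threshold. This is a discrete bang-bang control (compare Beneš [1]).

Define $q_0=0$ and
$$
q_k=\min_{0<\lambda\le2x}\sum_{i\le k}h_i(\lambda),\qquad h_i(\lambda)=\frac{x^2/(2n)+\psi_i(\lambda)}{\lambda},\qquad H_k=X_k-q_k .
$$
For $k=n$ this agrees with $q_n(x)$. Put $l=\lfloor n/\mu^2\rfloor$. Set $s_k=-1$ if $k\le n-l$ and $H_{k-1}>0$, and $s_k=1$ otherwise.

The argument for (14), applied to $(n/k)\Psi_k$, shows that the minimizer $\lambda_k^*$ is within $C\mu$ of $x$. With $\lambda_0^*=x$, we have
$$
h_k(\lambda_k^*)\le q_k-q_{k-1}\le h_k(\lambda_{k-1}^*).
$$
Taylor's formula then gives
$$
n(q_k-q_{k-1})=x+s_k\mu/4+O(\alpha_0\mu).
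$$

Let $|\lambda-x|\le\mu/8$ and $d\mathbb P_\lambda=Z_n(\lambda)\,d\mathbb P$. Under $\mathbb P_\lambda$, the conditional mean of $n\xi_k$ is $\lambda+3s_k\mu/4+O(\alpha_0\mu)$. Hence
$$
\frac{\mu}{4n}\le s_k\,\mathbb E_\lambda(H_k-H_{k-1}|\mathcal F_{k-1})\le\frac\mu n,\qquad |H_k-H_{k-1}|\le3\epsilon .\tag{15}
$$
So the same strategy has a restoring drift under all these measures at once.

Let $\theta=1/104$ and $W_k=\cosh(\theta\mu H_k)$. Note that $3\theta\mu\epsilon\le1$ and $|\sinh|\ge\cosh-1$. For $k\le n-l$, Taylor's formula and (15) give
$$
\mathbb E_\lambda(W_k|\mathcal F_{k-1})-W_{k-1}\le-\frac{\theta\mu^2}{4n}(W_{k-1}-1)+\frac{13\theta^2\mu^2}{n}W_{k-1}=-\frac{\theta\mu^2}{8n}(W_{k-1}-2).
$$
By induction $\mathbb E_\lambda W_{n-l}\le2$, so $\mathbb P_\lambda(|H_{n-l}|\le C/\mu)\ge1/2$.

Given $\mathcal F_{n-l}$, the variable $H_n$ is a constant plus a sum of $l$ i.i.d. terms bounded by $2\epsilon$. Its conditional standard deviation is of order $1/\mu$. On the event just considered, its conditional mean is $O(1/\mu)$ by (15). Let $A=\{0<H_n\le1/x\}$. Since $1/x\le1/\mu$ and $l^{-1/2}\le2\alpha_0\mu/x$, the Berry–Esseen theorem gives, for small $\alpha_0$,
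$$
\mathbb P_\lambda(A)\ge\tfrac12\big(c\mu/x-Cl^{-1/2}\big)\ge c\mu/(4x).
$$

Finally we integrate over $\lambda$, as in Robbins' method of mixtures [18]. On $A$, inequality (14) gives $Z_n(\lambda)\le\exp\{2+x^2/2-(\lambda-\lambda^*)^2/4\}$. Therefore
$$
\frac{c\mu^2}{x}\le\int_{x-\mu/8}^{x+\mu/8}\mathbb P_\lambda(A)\,d\lambda=\mathbb E\Big(\mathbf 1_A\int_{x-\mu/8}^{x+\mu/8}Z_n(\lambda)\,d\lambda\Big)\le Ce^{x^2/2}\,\mathbb P(A).
$$
As $A\subset\{X_n>q_n\}$, we conclude that $\mathbb P(X_n>q_n)\ge c\mu^2\bar\Phi(x)$. ∎
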